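# Exact simulation of Tracy–Widom and Airy$_\beta$ random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(-\Lambda_1,\dots,-\Lambda_n)$ be the $n$ largest points of the Airy$_\beta$ point process, so that $-\Lambda_1$ has the Tracy–Widom distribution $TW_\beta$. For every $\beta>0$ we give an algorithm that samples this vector exactly, in the usual real-number model of random variate generation. For fixed $\beta$, its expected running time is bounded by a polynomial in $n$. The algorithm rests on a decomposition of the process along an algebraic move, in which a constant is added to a polynomial whose roots are points of the process. The resulting acceptance tests are decided by a discretisation of the stochastic Airy operator with guaranteed error bounds.

**Keywords:** Tracy–Widom distribution; Airy$_\beta$ point process; exact simulation; stochastic Airy operator.

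**MSC2020 subject classifications:** Primary 65C10, Secondary 60B20; 60G55; 60H25.

## 1 Introduction

The Airy$_\beta$ point process is a random decreasing sequence that describes the largest eigenvalues of a large random matrix. It is defined through the Gaussian $\beta$-ensemble.

**Definition 1.1** (see Theorem 1.1 of [22]). *For $\beta>0$, let $z_1>\dots>z_N$ have density proportional to*
$$\prod_{i<j}(z_i-z_j)^\beta\,\exp\Big(-\frac\beta4\sum_iz_i^2\Big),$$
*and put $\Lambda_k^N=N^{1/6}(2\sqrt N-z_k)$. As $N\to\infty$, the finite-dimensional laws of $\Lambda^N$ converge to those of a sequence $\Lambda=(\Lambda_1<\Lambda_2<\cdots)$. The sequence $-\Lambda$ is the Airy$_\beta$ point process, and $TW_\beta$ is the law of $-\Lambda_1$.*

These laws go back to [23]. They govern the leading principal component of a large sample [21], the fluctuations of growing interfaces [20], and the edges of general $\beta$-ensembles [10]. In a uniform random permutation, the longest cycles are described by a Poisson–Dirichlet distribution, and the longest increasing subsequence by $TW_2$ [1].

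Dassios and Zhang [11] showed how to sample the first $n$ components of the two-parameter Poisson–Dirichlet distribution exactly. There the remaining components act on the first $n$ through a single number, the value of a truncated subordinator, which can itself be sampled. We solve the same problem for the Airy$_\beta$ process. Here every point repels every other, and the total force $\sum_{j>1}(\Lambda_j-\Lambda_1)^{-1}$ on the first point diverges.

The available methods are numerical approximations. For $\beta=1,2,4$, determinantal and Pfaffian formulas give accurate distribution functions [9] and numerical samplers [16]. For general $\beta$ one can solve a boundary value problem numerically [24], discretise a random differential operator [17], or use the following matrix model. We know of no earlier exact algorithm for general $\beta$, even for $n=1$.

**Algorithm 1.2** (Matrix approximation, [14]).

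1. Choose $N\gg n$.
2. Generate a symmetric tridiagonal matrix with independent entries, $N(0,2)/\sqrt\beta$ on the diagonal and $\chi_{\beta(N-i)}/\sqrt\beta$ in position $(i,i+1)$.
3. Compute its $n$ largest eigenvalues $z_k$ and return $N^{1/6}(2\sqrt N-z_k)$.

This samples $\Lambda^N$ instead of $\Lambda$. Our result removes the bias. As in [13], we work with exact real numbers. An operation is an arithmetic step, a comparison, a memory access, an evaluation of $\exp$ or $\log$, or the generation of a uniform variable.

**Theorem 1.3.** *Let $\beta>0$ and $1\le p<3/2$. There are an algorithm and a constant $C=C(\beta,p)$ with the following property. For every $n\ge1$, the algorithm returns a vector with exactly the law of $(\Lambda_1,\dots,\Lambda_n)$, and its number of operations $\mathcal T_n$ satisfies*
$$\mathbb E\,\mathcal T_n^{\,p}\le Cn^C.$$

The algorithm starts from a copy of $\Lambda$ that can be read to any accuracy, but never exactly. It then replaces the first $n$ points by explicitly drawn numbers, using moves that preserve the law of the whole sequence. Such a move needs an acceptance test, and a comparison with a uniform variable requires accuracy $\varepsilon$ with probability about $\varepsilon$. So accuracy $\varepsilon$ has to cost much less than $1/\varepsilon$.

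Two ingredients achieve this. First, we move $r+1$ points together, by adding a constant to the polynomial that has them as roots. A distant point $\Lambda_j$ then affects the test only by $O(\Lambda_j^{-r-1})$, so few points have to be read. Second, we read each point with guaranteed error $\varepsilon$ at a cost close to $\varepsilon^{-2/3}$.

Several of the tools are known. Deciding a test from shrinking bounds is the series method of [13]. Simulation with guaranteed error was developed for Brownian motion and diffusions in [3, 4], and was turned into exact simulation of diffusions in [6]; see also [5]. Gibbs properties of an infinite log-gas were proved for the Sine$_\beta$ process in [12]. Log-concavity of the Tracy–Widom laws is from [2].

Section 2 derives the decompositions. Section 3 presents the algorithm and proves that it is exact, and Section 4 bounds its cost. The appendices construct the approximations with guaranteed error. We do not optimise the constants, and we report no numerical experiments.

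## 2 Decompositions of the Airy$_\beta$ process

Throughout, $\sigma=2/\sqrt\beta$. The letter $C$ denotes positive constants that may change from line to line. They may depend on $\beta$ and on the fixed parameters $p,q,\eta,r,D$ below, but on nothing else unless indicated. Finitely many such constants are built into the algorithm.

Write $\|f\|$ for the $L^2$ norm and $\|f\|_*^2=\int_0^\infty(f'^2+xf^2)\,dx$. Let $L^*$ be the space of locally absolutely continuous $f$ with $f(0)=0$ and $\|f\|_*<\infty$.

**Lemma 2.1** (Existing results on the stochastic Airy operator). *Let $B$ be a standard Brownian motion. For compactly supported $f\in L^*$ put*
$$\mathcal E(f)=\|f\|_*^2-\sigma\int_0^\infty B\,(f^2)'\,dx .$$
*Almost surely $\mathcal E$ extends to a continuous quadratic form on $L^*$. Its min–max values relative to $\|f\|^2$ are distinct eigenvalues that tend to infinity, with orthonormal eigenfunctions in $L^*$. The sequence of eigenvalues has the law of $\Lambda$.*

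*Proof.* See Theorem 1.1 and Sections 2 and 3 of [22]. □

The algorithms of [11] are built on ratios of consecutive components, proposed from Beta$(\cdot,1)$ laws. The next lemma is a one-sided analogue. For an increasing sequence $\lambda$ put
$$g_k=\lambda_{k+1}-\lambda_k,\qquad e_k=\sum_{i\le k}i\,g_i=\sum_{i\le k}(\lambda_{k+1}-\lambda_i),\qquad R_k=\frac{e_{k-1}}{e_k}\quad(k\ge2),$$
and let $A_k=k-1+\beta k(k-1)/2$.

**Lemma 2.2.** *(i) For $\lambda=\Lambda$, every finite $K\subset\{2,3,\dots\}$ and every $t>0$,*
$$\mathbb P(1-R_k<t\text{ for all }k\in K)\le\prod_{k\in K}A_kt .$$
*(ii) Let $b_N=(\Lambda_1^N+\Lambda_2^N)/2$. The variables $S_N=\sum_{j=3}^N(\Lambda_j^N-b_N)^{-2}$ are tight.*

*Proof.* Take $\lambda=\Lambda^N$ and $2\le k<N$. For $i\le k$ write $\lambda_i=b+\tau w_i$, where $b$ is the mean of $\lambda_1,\dots,\lambda_k$ and $\tau=\lambda_k-b$. Then $R_k=\tau/(\lambda_{k+1}-b)$. All the other ratios are functions of $b$, $w$ and $(\lambda_j)_{j>k}$.

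Given these variables, $\tau$ has density proportional to $\tau^{A_k-1}h(\tau)$ on $(0,\lambda_{k+1}-b)$, where
$$h(\tau)=\exp\Big(-\frac{\beta\tau^2|w|^2}{4N^{1/3}}\Big)\prod_{j>k}\prod_{i\le k}\Big(1-\frac{\tau w_i}{\lambda_j-b}\Big)^\beta .$$
The function $\log h$ is concave. Its derivative at $0$ vanishes because $\sum w_i=0$, so $h$ is nonincreasing. Hence $R_k$ is conditionally stochastically smaller than a Beta$(A_k,1)$ variable, and the conditional probability of $\{1-R_k<t\}$ is at most $A_kt$. Apply this to each $k\in K$ in turn. The event in (i) is open, so the bound passes to the limit.

For $k=2$ we have $w=(-1,1)$, and $h(\tau)e^{\beta S_N\tau^2}$ is still nonincreasing. Thus $\beta S_N\tau^2$ is stochastically smaller than a Gamma$((\beta+1)/2,1)$ variable. Since $\tau$ converges in law to $(\Lambda_2-\Lambda_1)/2>0$, (ii) follows. □

Next we define the move. Let $\mathcal X$ be the set of strictly increasing real sequences $\omega$ with $\sum_j(1+|\omega_j|)^{-2}<\infty$. Lemma 2.2(ii) and Fatou's lemma give $\Lambda\in\mathcal X$ almost surely. Fix a set $I$ of $r+1\ge3$ indices, any two of which differ by at least $3$. For $\omega\in\mathcal X$ put
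$$P(z)=\prod_{l\in I}(z-\omega_l),\qquad \mathcal C(\omega)=\{c\in\mathbb R:\ c/P(\omega_j)<1\text{ for all }j\notin I\}.$$

If $c\in\mathcal C(\omega)$, then $P-c$ has the sign of $P$ at each $\omega_j$ with $j\notin I$, and near $\omega_0:=-\infty$. It therefore has exactly one root in each interval $(\omega_{l-1},\omega_{l+1})$, $l\in I$. Let $\omega^c\in\mathcal X$ be obtained by replacing each $\omega_l$, $l\in I$, with that root. Conversely, every element of $\mathcal X$ that agrees with $\omega$ off $I$ and has the same derivative $P'$ is of this form.

Only the indices adjacent to $I$ matter in the definition of $\mathcal C(\omega)$. So it is a bounded open interval, whose ends depend continuously on finitely many coordinates.

Between consecutive roots of $P$ lies one critical point $\zeta$, which is the unique maximiser of $|P|$ there. At least two unmoved points lie between the same roots. Consequently every critical point satisfies
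$$P(\zeta)\notin\overline{\mathcal C(\omega)}\quad\text{and}\quad|P(\zeta)|>\min_{j\notin I}|P(\omega_j)|.\tag{2.1}$$

For $c\in\mathcal C(\omega)$ define
$$f_\omega(c)=\prod_{\zeta:\,P'(\zeta)=0}\Big(1-\frac c{P(\zeta)}\Big)^{(\beta-1)/2}\ \prod_{j\notin I}\Big(1-\frac c{P(\omega_j)}\Big)^\beta,\tag{2.2}$$
and put $f_\omega=0$ elsewhere. This function is bounded. The discriminant of $P$ is
$$\operatorname{disc}P=\prod_{l<l',\ l,l'\in I}(\omega_{l'}-\omega_l)^2=(r+1)^{r+1}\prod_\zeta|P(\zeta)|,$$
so the first product in (2.2) equals $(\operatorname{disc}(P-c)/\operatorname{disc}P)^{(\beta-1)/2}$.

**Theorem 2.3.** *Take $\omega=\Lambda$. For every bounded measurable $F$,*
$$\mathbb E\big[F(\Lambda)\,\big|\,P',(\Lambda_j)_{j\notin I}\big]=\frac{\int F(\Lambda^c)f_\Lambda(c)\,dc}{\int f_\Lambda(c)\,dc}.\tag{2.3}$$

*Proof.* Denote the right side by $\mathcal KF(\Lambda)$. Since $f_{\omega^c}(c')=f_\omega(c+c')/f_\omega(c)$, it is unchanged by the move, and so it is a function of the conditioning variables. Also $\mathcal K(F_1F)=F_1\mathcal KF$ for each bounded function $F_1$ of those variables. It therefore suffices to prove $\mathbb EF(\Lambda)=\mathbb E\mathcal KF(\Lambda)$ for all $F$. This is an equality of two probability measures, so we may assume that $F$ is continuous and depends on finitely many coordinates.

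First consider $\Lambda^N$ with $N>\max I$. Change variables from $(\Lambda_l^N)_{l\in I}$ to the coefficients of the corresponding polynomial $P_N$. The Jacobian is $(\operatorname{disc}P_N)^{1/2}$. The Gaussian weight involves only the first two power sums of the roots. As the degree is at least $3$, these do not depend on the constant coefficient. The conditional density of that coefficient is thus proportional to
$$(\operatorname{disc}P_N)^{(\beta-1)/2}\prod_{j\notin I}|P_N(\Lambda_j^N)|^\beta .$$
This gives $\mathbb EF(\Lambda^N)=\mathbb E\mathcal KF(\Lambda^N)$, with finite products in (2.2).

By Lemma 2.2(ii) and Skorokhod's theorem, we may assume along a subsequence that, almost surely, $\Lambda^N\to\Lambda$ coordinatewise and $\sup_NS_N<\infty$. For large $m$, and then for large $N$,
$$\sum_{j>m}|P_N(\Lambda_j^N)|^{-1}\le2^{r+1}S_N\,(\Lambda_m^N-b_N)^{1-r}.$$
The right side tends to $0$ when $N\to\infty$ and then $m\to\infty$. Together with (2.1), this shows that the functions $f_{\Lambda^N}$ are uniformly bounded, have uniformly bounded supports, and converge to $f_\Lambda$ away from the ends of $\mathcal C(\Lambda)$. Hence $\mathcal KF(\Lambda^N)\to\mathcal KF(\Lambda)$ almost surely. Bounded convergence finishes the proof. □

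The two decompositions control the small gaps, which will determine the running time.

**Lemma 2.4.** *For all $k\ge1$:*

*(i) if $0<q<1$, then $\mathbb E(\Lambda_{k+1}-\Lambda_k)^{-q}\le Ck^C$;*

*(ii) if $q>0$ and $D>4q$ is an even integer, then $\mathbb E(\Lambda_{k+D}-\Lambda_k)^{-q}\le Ck^C$.*

*Proof.* The density of $\Lambda^N$ is log-concave. Linear images and weak limits of log-concave laws are log-concave, and a log-concave law that is not carried by a hyperplane has a bounded density [8].

The law of $(\Lambda_1,\dots,\Lambda_k)$ is not carried by a hyperplane. Indeed, for $i\le k$, Theorem 2.3 with $I=\{i,k+3,k+6\}$ shows that the conditional law of $\Lambda_i$ given the other $k-1$ coordinates has no atoms. Therefore
$$\mathbb P(g_k<t)\le C_kt,\qquad\mathbb P(e_k<t)\le C_kt^k.\tag{2.4}$$

For $k\ge k_0\ge2$ we have $g_k=(1-R_k)e_k/k\ge(1-R_k)e_{k_0}/k$. Choose $q_1\in(q,1)$. Lemma 2.2(i) gives $\mathbb E(1-R_k)^{-q_1}\le CA_k$. By (2.4), $1/e_{k_0}$ has finite moments of all orders below $k_0$. If $k_0$ is large enough, Hölder's inequality proves (i) for $k\ge k_0$. The finitely many smaller $k$ are covered by (2.4).

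Similarly,
$$\Lambda_{k+D}-\Lambda_k\ge\frac{e_{D/2}}{k+D}\,\max\{1-R_l:\ k+D/2\le l<k+D\}.$$
The maximum is below $t$ with probability at most $(A_{k+D}t)^{D/2}$. Since $2q<D/2$, the Cauchy–Schwarz inequality gives (ii). □

## 3 Exact simulation algorithm

The algorithm reads $\Lambda$ through the following procedure, which is constructed in Appendices A and B.

**Proposition 3.1** (Simulation with guaranteed error). *Fix $\eta>0$. There are a copy of $\Lambda$, random variables $H\ge G\ge2$ with finite moments of all orders, and a procedure with the following properties.*

*(i) A set-up phase uses at most $H$ operations and returns $G$. For all $j$,*
$$C^{-1}j^{2/3}-G\le\Lambda_j\le Cj^{2/3}+G.\tag{3.1}$$

*(ii) Each later query $(j,\varepsilon)$, with $0<\varepsilon\le1/2$, returns a number within $\varepsilon$ of $\Lambda_j$. It uses at most $(jH)^{C_0}\varepsilon^{-2/3-\eta}$ operations, where $C_0=C_0(\beta,\eta)$.*

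*The variables $\Lambda,G,H$ do not depend on which queries are made.*

We shall use a local version of the move, for which a uniform proposal is efficient. Fix $\omega\in\mathcal X$ and $i\in I$, and put
$$\kappa(c)=\Big(\sum_{j\notin I}|P(\omega_j)-c|^{-1}\Big)^{-1},\qquad\kappa_0=\kappa(0),\qquad\delta=\frac{\kappa_0}{|P'(\omega_i)|}.$$
Then $(-\kappa_0,\kappa_0)\subset\mathcal C(\omega)$. Differentiation gives $|\kappa'|\le1$ on $\mathcal C(\omega)$. Define
$$E_u=\{c\in\mathcal C(\omega):|c-u|<\kappa(c)/20\}$$
and
$$a(x)=\frac1M\,\frac{P'(x)}{P'(\omega_i)}\,\frac{\kappa_0}{\kappa(P(x))}\,f_\omega(P(x)),\qquad M=14\cdot2^{\beta+r|\beta-1|/2}.$$

**Lemma 3.2.** *(i) If $|x-\omega_i|\le\delta/5$ and $c=P(x)$, then $|c|\le\kappa_0/2$, $x=\omega_i^c$, and*
$$\tfrac1{12}\le P'(x)/P'(\omega_i)\le7,\qquad C^{-1}\le a(x)\le1.$$
*(ii) If $|u|<\kappa_0/20$, then $E_u$ has measure at least $\kappa_0/12$ and is contained in $P([\omega_i-\delta/7,\omega_i+\delta/7])$.*

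*Proof.* By (2.1), the complex disc $|c|<\kappa_0$ contains no critical value of $P$. So $P$ has a univalent inverse branch $z(c)$ there with $z(0)=\omega_i$, and $z(c)=\omega_i^c$ for real $c$. Koebe's growth and distortion theorems [15, Chapter 2] give, for $|c|=\theta\kappa_0$ and $0\le\theta<1$,
$$\frac{\theta}{(1+\theta)^2}\le\frac{|z(c)-\omega_i|}\delta\le\frac\theta{(1-\theta)^2},\qquad\frac{1-\theta}{(1+\theta)^3}\le\Big|\frac{z'(c)}{z'(0)}\Big|\le\frac{1+\theta}{(1-\theta)^3}.$$

Taking $\theta=1/2$ shows that $z([-\kappa_0/2,\kappa_0/2])$ contains all points within $2\delta/9$ of $\omega_i$. It also gives the bounds on $P'$. For $|c|\le\kappa_0/2$, each of $1-c/P(\zeta)$, $\prod_{j\notin I}(1-c/P(\omega_j))$ and $\kappa_0/\kappa(c)$ lies in $[1/2,2]$. This proves (i).

If $c\in E_u$, then $|c|<\kappa_0/20+(\kappa_0+|c|)/20$, so $|c|<2\kappa_0/19$. The growth bound gives $|z(c)-\omega_i|\le38\delta/289<\delta/7$. Finally, $E_u$ contains every $c$ with $|c-u|<\kappa(u)/21$, and $\kappa(u)\ge19\kappa_0/20$. □

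**Algorithm 3.3** (Polynomial shift algorithm). Fix $\eta>0$ and integers $r\ge3$, $D\ge3$. For $\beta>0$ and $n\ge1$, the following steps return a vector with the law of $(\Lambda_1,\dots,\Lambda_n)$.

1. Run the set-up of Proposition 3.1, and let $\omega=\Lambda$.
2. For $i=1,\dots,n$, take $I=\{i,n+D,n+2D,\dots,n+rD\}$. Let $P,\kappa,\delta,a$ refer to the current $\omega$, and do the following.

   (a) Generate $V\sim U(-1,1)$, and let $u=\kappa_0V/20$.

   (b) Find an interval $J$, with explicitly computed ends, such that
   $$[\omega_i-\delta/7,\omega_i+\delta/7]\subset J\subset[\omega_i-\delta/5,\omega_i+\delta/5].$$

   (c) Generate $X\sim U(J)$ and $V'\sim U(0,1)$ repeatedly, until
   $$|P(X)-u|<\kappa(P(X))/20\quad\text{and}\quad V'<a(X).\tag{3.2}$$

   (d) Store $X_i=X$, and replace $\omega$ by $\omega^{P(X)}$.
3. Output $(X_1,\dots,X_n)$.

The sequence $\omega$, the number $u$ and the two sides of the inequalities in (3.2) are never computed exactly. Section 4 shows that finitely many queries suffice to find $J$ and to decide (3.2) without error. The outputs are uniform draws from explicit intervals, so they are known exactly.

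*Proof.* Condition on all the randomness of Proposition 3.1, on the earlier steps and on $V$. By Lemma 3.2, $P$ is monotone on $J$ and $P(J)\supset E_u$. The proposal $c=P(X)$ has density proportional to $1/|P'(X)|$. The accepted value therefore has density proportional to
$$f_\omega(c)\,\kappa(c)^{-1}\,\mathbb 1\{|c-u|<\kappa(c)/20\}.\tag{3.3}$$
This depends only on $\omega$ and $V$, and not on the choice of $J$.

Suppose that $\omega$ has the law of $\Lambda$. Condition on $P'$ and $(\omega_j)_{j\notin I}$. The remaining coordinate is $y=-P(0)$, and the move sends $y$ to $y+c$. Given $y$, the variable $y+u$ is uniform on the interval with centre $y$ and radius $\kappa_0/20$, where $\kappa_0$ is a function of $y$.

By Theorem 2.3 and Bayes' formula, drawing $c$ from (3.3) amounts to redrawing $y$ from its conditional law given $y+u$. Hence $\omega^c$ also has the law of $\Lambda$.

By induction, the final sequence has the law of $\Lambda$. Among the first $n$ coordinates, step $i$ changes only the $i$-th, and sets it to $X_i$. □

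## 4 Complexity

We now prove Theorem 1.3. Choose $\eta>0$ such that $\gamma:=2/3+2\eta<1/p$. Then choose $r\ge3$ such that $2(C_0+1)/r\le\eta$. The spacing $D$ is chosen last.

### 4.1 Deciding the tests

Consider step $i$. For $j\notin I$, the coordinate $\omega_j$ equals $X_j$ if $j<i$, and $\Lambda_j$ otherwise. Also $\omega_i=\Lambda_i$. Each move preserves the first $r$ power sums of the points that it moves. Hence
$$\sum_{l=1}^r\omega_{n+lD}^k=\sum_{l=1}^r\Lambda_{n+lD}^k+\sum_{j<i}(\Lambda_j^k-X_j^k),\qquad k=1,\dots,r.\tag{4.1}$$
Newton's identities recover $P(z)/(z-\Lambda_i)$ from these sums. In particular, errors do not accumulate from step to step.

Conservation of the sum of squares and (3.1) give a known bound $R=(nG)^C$ for the absolute values of the roots of $P$, of the $X_j$, and of the points of $J$. Since $G\ge2$, we absorb constant factors into such powers.

By (3.1), there is a known integer $m_0\le(nG)^C$ with $m_0>n+rD$ and $|P(\omega_j)|\ge j^{r/2+1}$ for $j\ge m_0$. With $m=m_0+\lceil\varepsilon^{-2/r}\rceil$,
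$$\sum_{j>m}|P(\omega_j)|^{-1}\le\varepsilon.\tag{4.2}$$

A *round at accuracy $\varepsilon$* queries $\Lambda_1,\dots,\Lambda_m$ to within $\varepsilon$. It then evaluates the required quantities by interval arithmetic, using (4.1), the discriminant form of (2.2), and (4.2). The round is inconclusive if an interval is too wide for a division, a logarithm or a comparison. We run rounds with $\varepsilon=1/2,1/4,\dots$ until one is conclusive. By the choice of $r$, all rounds down to accuracy $\varepsilon$ together cost at most
$$(nH)^C\varepsilon^{-\gamma}.\tag{4.3}$$

Let $g$ be the least distance between a root of $P$ and a point $\omega_j$, $j\notin I$. Let $s$ be the least distance between two roots of $P$. Replace either number by $1$ if it exceeds $1$.

**Lemma 4.1.** *There is a constant $C$ such that the following holds with $\Xi=(nG)^Cg^{-1}s^{-r(r+1)}$. If $\Xi\varepsilon\le1$, a round at accuracy $\varepsilon$ encloses $\delta$ with relative error at most $\Xi\varepsilon$, and $\omega_i$ with error at most $\delta\Xi\varepsilon$. For $X\in J$, it encloses $P(X)/\kappa_0$, $\kappa(P(X))/\kappa_0$ and $a(X)$ with errors at most $\Xi\varepsilon$.*

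*Proof.* The coefficients of $P$ have errors at most $(nG)^C\varepsilon$. The same holds for $c=P(X)$, $P'(X)$, $P'(\omega_i)$, $\operatorname{disc}P$ and $\operatorname{disc}(P-c)$. For $j\notin I$, $j\le m$, the error in $P(\omega_j)$ is at most $(nG)^C\varepsilon(1+|\omega_j|)^r$.

For $j\notin I$ we always have $|P(\omega_j)|\ge g(s/2)^r$. If $|\omega_j|\ge2R+1$, we also have $|P(\omega_j)|\ge((1+|\omega_j|)/2)^{r+1}$. Thus
$$|P(\omega_j)|\ge(nG)^{-C}gs^r(1+|\omega_j|)^{r+1}.$$
Summing reciprocals with the help of (3.1), and using $\kappa_0\le|P(\omega_{n+1})|$, we get
$$(nG)^{-C}gs^r\le\kappa_0\le(nG)^C .$$

Put $\varepsilon'=(nG)^Cg^{-1}s^{-r}\varepsilon$. These bounds, (4.2) and $|c|\le\kappa_0/2$ have two consequences. First, $P(\omega_j)$ and $P(\omega_j)-c$ for $j\le m$, as well as $\kappa_0$ and $\kappa(c)$, have relative errors at most $\varepsilon'$. Second, $c/\kappa_0$ and $\sum_{j\notin I}\log(1-c/P(\omega_j))$ have absolute errors at most $\varepsilon'$.

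Next, $|P'(\omega_i)|\ge s^r$ and $\operatorname{disc}P\ge s^{r(r+1)}$. By Lemma 3.2 and its proof, $P'(X)$ and $\operatorname{disc}(P-c)$ are within constant factors of these two quantities. So all four have relative errors at most $(nG)^Cs^{-r(r+1)}\varepsilon$.

Adding the relative errors proves the claims on $\delta$ and on the three quantities that involve $X$. The claim on $\omega_i$ follows from $\delta\ge(nG)^{-C}gs^r$. □

In particular, step 2(b) is completed by the time $\varepsilon\le1/(100\,\Xi)$. We centre $J$ at the approximation of $\omega_i$, and take one sixth of the approximation of $\delta$ as its radius.

### 4.2 Running time

*Proof of Theorem 1.3.* Condition again on the randomness of Proposition 3.1, on the earlier steps and on $V$. The trials in step 2(c) are then independent and identically distributed. By Lemma 3.2, each succeeds with probability at least $1/C$.

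Define the margin of a trial by
$$t=\min\Big\{|V'-a(X)|,\ \kappa_0^{-1}\big|\,|P(X)-u|-\kappa(P(X))/20\,\big|\Big\}.$$
The density of $P(X)$ is at most $C/\kappa_0$. Both functions $c\mapsto c-u\pm\kappa(c)/20$ have slope at least $19/20$. Hence $\mathbb P(t<y)\le Cy$ for all $y>0$.

By Lemma 4.1, the trial is decided once $\Xi\varepsilon<t/10$. By (4.3), it costs at most $(nH)^C(\Xi/t)^\gamma$.

Let $\nu$ be the number of trials, and $t_1,t_2,\dots$ their margins. The event $\{\nu\ge k\}$ is independent of $t_k$, and $\gamma p<1$. So the conditional $L^p$ norms satisfy
$$\Big\|\sum_{k\le\nu}t_k^{-\gamma}\Big\|_p\le\sum_{k\ge1}\mathbb P(\nu\ge k)^{1/p}\,\|t_1^{-\gamma}\|_p\le C.$$
The unconditional $p$-th moment of the cost of step $i$ is therefore at most
$$\mathbb E\big[(nH)^C\,g^{-\gamma p}\,s^{-r(r+1)}\big].\tag{4.4}$$

The current sequence $\omega$ has the law of $\Lambda$. Apart from the truncation at $1$, $g$ is the minimum of at most $2r+2$ specified gaps. Likewise $s$ is the minimum of $r$ spacings, each of which spans at least $D$ gaps. All the indices involved are at most $n+rD+1$.

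Choose $q\in(\gamma p,1)$, and let $q'$ be the exponent conjugate to $q/(\gamma p)$. Choose an even $D>8q'r(r+1)$. Lemma 2.4 gives
$$\mathbb Eg^{-q}\le Cn^C,\qquad\mathbb Es^{-2q'r(r+1)}\le Cn^C.$$
Since $H$ has all moments, Hölder's inequality bounds (4.4) by $Cn^C$. Summing the $L^p$ norms of the $n$ steps and of the set-up gives $\mathbb E\mathcal T_n^p\le Cn^C$. Exactness was proved in Section 3. □

## A Simulation of Brownian motion with guaranteed bounds

A *cell of level $k\ge0$* is a dyadic interval $K$ of length $h=2^{-k}$. Let $t\in[0,1]$ be the relative position in $K$. Let $v_K\in\mathbb R^2$ consist of the integrals of $h^{-1/2}$ and $h^{-1/2}\sqrt3(2t-1)$ against $dB$ over $K$. The vectors $v_K$ of level $k$ generate a $\sigma$-field $\mathcal F_k$. They determine $B$ at the grid points, and its average $\bar B_K$ over each cell of level $k$.

Put $W_K=\int_K(B-\bar B_K)^2dx$. A Gaussian calculation gives
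$$\mathbb E[W_K\mid\mathcal F_k]=h^2\rho(v_K),\qquad\rho(v)=\frac{v_1^2}{12}+\frac{v_2^2}{60}+\frac1{15}.$$
Conditional means of this kind are used for stochastic differential equations in [18].

If $K',K''$ are the halves of $K$, then $(v_{K'},v_{K''})$ is a fixed orthogonal transformation of $(v_K,\xi_K)$, where $\xi_K\in\mathbb R^2$ is standard normal. The $\xi_K$ and the vectors $v_{[\ell-1,\ell]}$, $\ell\ge1$, are all independent, and together they determine $B$.

We have $W_K=W_{K'}+W_{K''}+h(\bar B_{K'}-\bar B_{K''})^2/4$. It follows that
$$\mathbb E[W_K\mid\mathcal F_{k+1}]-\mathbb E[W_K\mid\mathcal F_k]=h^2d(v_K,\xi_K),$$
where $d(v,\xi)=\xi^{\mathsf T}Q\xi-\operatorname{tr}Q+v^{\mathsf T}Q'\xi$ for fixed $2\times2$ matrices $Q,Q'$.

We generate these vectors in blocks. Block $(\ell,0)$ is $v_{[\ell-1,\ell]}$. For $k\ge1$, block $(\ell,k)$ consists of the $\xi_K$ for the cells $K\subset[\ell-1,\ell]$ of level $k-1$. Put $w=w(\ell,k)=1+k+\log\ell$.

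The *statistics* of a block are its scalar coordinates, taken with both signs, and, if $k\ge1$, the sums
$$\pm c_0\Big(\sum_K(1+|v_K|^2)\Big)^{-1/2}\sum_{K\subset[\ell-1,x]}d(v_K,\xi_K).$$
Here $K$ runs over the cells of the block and $x$ over their right ends. For small $|\theta|$ we have $\log\mathbb Ee^{\theta d(v,\xi)}\le C\theta^2(1+|v|^2)$. So we can fix $c_0>0$ such that every statistic $Y$ satisfies $\mathbb Ee^Y\le2$, given any values of the earlier blocks.

Let $\Psi=\sum_Ye^Y$, and let $\mu\le2^{k+3}$ be its conditional mean. The law with density $\Psi/\mu$ relative to the standard normal law is an explicit mixture of products of bivariate normal laws. With running sums, computing $\mu$, evaluating $\Psi$ and sampling this mixture each take $O(2^k)$ operations and normal variables.

The next algorithm is a variant of the record-breaker method of [4]. Step 1 uses a Poisson process to sample infinitely many independent events at once; compare [7].

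**Algorithm A.1.** The following steps generate the blocks of a standard Brownian motion.

1. Generate a Poisson$(1/2)$ number of independent pairs $(\lfloor e^{\sqrt E}\rfloor,\lfloor\sqrt{E'}\rfloor)$, where $E,E'$ are independent standard exponential variables and integer parts are found by counting. Flag the blocks with these labels. Let $\pi_{\ell,k}\le1/2$ be the explicit probability that block $(\ell,k)$ is flagged.
2. When a block is first needed, generate any missing earlier blocks with the same $\ell$, and then proceed as follows.

   (a) If the block is flagged, draw it from the law with density $\Psi/\mu$. Keep the draw with probability $\dfrac\mu{\pi_{\ell,k}\Psi}\,\mathbb 1\{\Psi>\mu/\pi_{\ell,k}\}$.

   (b) If it is not flagged, or the draw was not kept, draw standard normal blocks until $\Psi\le\mu/\pi_{\ell,k}$.

*Proof.* The flags are independent. Given the earlier blocks, step (a), averaged over the flag, contributes exactly the standard normal law restricted to $\{\Psi>\mu/\pi_{\ell,k}\}$. Step (b) places the remaining mass on the complement, in proportion to the same law. □

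We give each block its own stream of uniform variables. Then $B$ is defined in full, whichever blocks are actually computed.

The set-up phase generates the flagged blocks and their predecessors. Since $\log(1/\pi_{\ell,k})\le Cw^2$, each statistic of an unflagged block is at most $C_1w^2$, for a constant $C_1\ge2$. Let $G_0$ be the maximum of $C_1$ and of the ratios $Y/w^2$ in the flagged blocks. This number is known after the set-up, and
$$|Y|\le G_0\,w(\ell,k)^2\quad\text{for every statistic of every block.}\tag{A.1}$$

For $y\ge C_1$ we have $\mathbb P(G_0>y)\le\sum_{\ell,k}2^{k+3}e^{-yw^2}\le Ce^{-y}$. So $G_0$ has all moments.

Each attempt in step (b) succeeds with probability at least $1/2$, by Markov's inequality. Normal variables are generated by the polar method. Hence the cost of block $(\ell,k)$, divided by $2^k$, has uniformly exponential tails. By a union bound, there is a variable $H_1$ with all moments such that every block costs at most $H_1w2^k$. The set-up cost has all moments as well, because $e^{\sqrt E}$ does.

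**Lemma A.2.** *Let $h=2^{-k}$ and $w=w(\ell,k)$. Almost surely, for all $\ell$ and $k$, every cell $K\subset[\ell-1,\ell]$ of level $k$ satisfies*
$$\operatorname{osc}_KB\le CG_0w^2h^{1/2},\qquad|v_K|\le CG_0w^2.\tag{A.2}$$
*For every grid point $x\in[\ell-1,\ell]$ of level $k$, summing over cells of level $k$,*
$$\Big|\sum_{K\subset[\ell-1,x]}\big(W_K-h^2\rho(v_K)\big)\Big|\le CG_0^2w^4h^{3/2}.\tag{A.3}$$

*Proof.* By (A.1), block $(\ell,j)$ contributes to $dB/dx$ a function bounded by $CG_0w(\ell,j)^22^{j/2}$. For $j\ge1$ this function has integral zero on each cell of level $j-1$. Its primitive therefore oscillates on $K$ by at most $CG_0w(\ell,j)^2\min(h2^{j/2},2^{-j/2})$. Summing over $j$ gives the first bound in (A.2). The second follows by integration by parts.

For a cell of any level $j$, the difference $\int_KB^2-W_K$ is $\mathcal F_j$-measurable. So the sum in (A.3) equals $\int_{\ell-1}^xB^2-\mathbb E[\int_{\ell-1}^xB^2\mid\mathcal F_k]$. By martingale convergence, this is
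$$\sum_{j\ge k}4^{-j}\sum_{K\subset[\ell-1,x],\ |K|=2^{-j}}d(v_K,\xi_K).$$
By (A.1) and (A.2), the inner sum is at most $CG_0^2w(\ell,j)^42^{j/2}$ in absolute value. This gives (A.3). □

## B Eigenvalues of the stochastic Airy operator

Let $\Lambda_j$ be the eigenvalues in Lemma 2.1 for the Brownian motion of Appendix A. Let $\Lambda_{j,L}\ge\Lambda_j$ be the min–max values of $\mathcal E$ on $H_0^1(0,L)$.

We use the following inequality on a unit interval. If $F$ vanishes at the left end and $|F|\le b$, integration by parts gives
$$\Big|\int f^2\,dF\Big|\le b\big(\|f\|^2+4\|f\|\|f'\|\big),\tag{B.1}$$
where the norms are taken over that interval.

**Lemma B.1.** *With $G=CG_0^4$ for a suitable $C$, the bounds (3.1) hold. If $0<\varepsilon\le1/2$ and $L\ge C(jG+\log(1/\varepsilon))$, then $\Lambda_{j,L}-\Lambda_j\le\varepsilon$ and $|\Lambda_{j,L}|<L$.*

*Proof.* Apply (B.1) to $B-B(\ell-1)$ on each $[\ell-1,\ell]$, with $b=CG_0(1+\log\ell)^2$ from (A.2). Young's inequality and $(1+\log\ell)^4\le C\sqrt\ell$ give
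$$\big|\mathcal E(f)-\|f\|_*^2\big|\le\tfrac12\|f\|_*^2+G\|f\|^2.\tag{B.2}$$
The min–max values of $\|f\|_*^2$ are the absolute values of the zeros of the Airy function, which are of order $j^{2/3}$. This proves (3.1).

Let $\psi_l$, $l\le j$, be the normalised eigenfunctions. Put $L_0=CjG$, with $C$ large enough that $L_0\ge4(G+|\Lambda_l|)+5$ for all $l\le j$. If $f$ vanishes on $[0,L_0-1]$, then (B.2) gives
$$\mathcal E(f)-\Lambda_l\|f\|^2\ge\tfrac14\|f\|_*^2+\|f\|^2.$$

Let $\chi$ be the continuous function that is zero on $[0,L_0-1]$, linear on $[L_0-1,L_0]$, equal to $e^{x-L_0}$ on $[L_0,L-1]$, and constant afterwards. Testing the eigenvalue equation against $\chi^2\psi_l$ gives
$$\mathcal E(\chi\psi_l)-\Lambda_l\|\chi\psi_l\|^2=\int\chi'^2\psi_l^2\le1+\|\chi\psi_l\|^2.$$
Hence $\|\chi\psi_l\|_*\le2$. Cutting off $\psi_l$ linearly on $[L-1,L]$ therefore changes it by at most $Ce^{L_0-L}$ in the norm $\|\cdot\|_*$.

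By (B.2), the matrices of $\mathcal E$ and of $\|\cdot\|^2$ on these $j$ functions change by at most $(jG)^Ce^{L_0-L}$. The min–max principle now gives the claim. □

Let $L$ be an integer, $h=2^{-k}$ with $k\ge1$, $x_i=ih$ and $K_i=[x_{i-1},x_i]$. Let $\mathbf M$ be the symmetric tridiagonal matrix of size $L/h-1$ with off-diagonal entries $-h^{-2}$ and diagonal entries $2h^{-2}+m_i$, where
$$m_i=x_i+\frac\sigma h\big(\bar B_{K_{i+1}}-\bar B_{K_i}\big)-\sigma^2h\,\rho(v_{K_i}).$$
The last term accounts for the variation of $B$ inside the cells.

**Lemma B.2.** *There is a constant $C$ with the following property. If $\varepsilon_k:=(GLk)^Ch^{3/2}\le1$ and $|\Lambda_{j,L}|<L$, then the $j$-th smallest eigenvalue of $\mathbf M$ is within $\varepsilon_k$ of $\Lambda_{j,L}$.*

*Proof.* Write $\Theta$ for quantities of the form $(GLk)^C$. The exponent in $\varepsilon_k$ is chosen last, so $\Theta h^{3/2}\le1/4$ for each $\Theta$ below.

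Fix $|\lambda|\le L$ and put $U(x)=\sigma B(x)+x^2/2-\lambda x$. Let $U_i$ be the average of $U$ over $K_i$. Put $Z=U-U_i$ on $K_i$, and $\Phi(x)=\int_0^xZ$. Then $\Phi$ vanishes at the grid points.

We use an exponential substitution of the kind in [19]. For $\varphi\in H_0^1(0,L)$ and $\psi=e^\Phi\varphi$,
$$\begin{aligned}
\mathcal E(\psi)-\lambda\|\psi\|^2&=\int\psi'^2-\int Z(\psi^2)'+\sum_i(U_{i+1}-U_i)\psi(x_i)^2\\
&=\int e^{2\Phi}\big(\varphi'^2-Z^2\varphi^2\big)+\sum_i(U_{i+1}-U_i)\varphi(x_i)^2 .
\end{aligned}$$
Here $U_{i+1}-U_i=\sigma(\bar B_{K_{i+1}}-\bar B_{K_i})+h(x_i-\lambda)$. We compare this form with
$$\mathcal B_\lambda(\varphi)=\int\varphi'^2+h\sum_i(m_i-\lambda)\varphi(x_i)^2 .$$

By (A.2), $|\Phi|\le\Theta h^{3/2}$, and $|Z^2-\sigma^2(B-\bar B_{K_i})^2|\le\Theta h^{3/2}$ on $K_i$. Consider the signed measure
$$\sum_i\Big((B-\bar B_{K_i})^2\,\mathbb 1_{K_i}\,dx-h^2\rho(v_{K_i})\,\delta_{x_i}\Big).$$
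By (A.2) and (A.3), its primitive on each unit interval is bounded by $\Theta h^{3/2}$. Using (B.1) and $\|\varphi\|\le L\|\varphi'\|$, we obtain
$$\big|\mathcal E(\psi)-\lambda\|\psi\|^2-\mathcal B_\lambda(\varphi)\big|\le\vartheta\|\varphi'\|^2,\qquad\vartheta=\Theta h^{3/2}.\tag{B.3}$$

Put $|\varphi|_h^2=h\sum_i\varphi(x_i)^2$. The partial sums of $h(m_i-\lambda)$ are bounded by $\Theta$. Summation by parts gives $\mathcal B_\lambda(\varphi)\ge\|\varphi'\|^2-\Theta\|\varphi'\|\,|\varphi|_h$, and so
$$\|\varphi'\|^2\le2\mathcal B_\lambda(\varphi)+\Theta|\varphi|_h^2.$$
Inserting this into (B.3) yields
$$(1-2\vartheta)\,\mathcal B_{\lambda+\varepsilon_k}(\varphi)\le\mathcal E(\psi)-\lambda\|\psi\|^2\le(1+2\vartheta)\,\mathcal B_{\lambda-\varepsilon_k}(\varphi).\tag{B.4}$$

Split $\varphi$ into its piecewise linear interpolant and a remainder. The two parts are orthogonal for $\mathcal B_\lambda$. The form is nonnegative on the remainders, and has matrix $h(\mathbf M-\lambda)$ on the interpolants. So its negative index is the number $N_{\mathbf M}(\lambda)$ of eigenvalues of $\mathbf M$ below $\lambda$.

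The map $\varphi\mapsto\psi$ is a bijection of $H_0^1(0,L)$. Hence (B.4) gives
$$N_{\mathbf M}(\lambda-\varepsilon_k)\le\#\{l:\Lambda_{l,L}<\lambda\}\le N_{\mathbf M}(\lambda+\varepsilon_k)$$
for all $|\lambda|\le L$, which proves the lemma. □

*Proof of Proposition 3.1.* The set-up is that of Appendix A, and returns $G=CG_0^4$. A query $(j,\varepsilon)$ is answered as follows.

1. Take the least integer $L$ allowed by Lemma B.1 for accuracy $\varepsilon/3$.
2. Take the least $k\ge1$ with $\varepsilon_k\le\varepsilon/3$.
3. Generate the missing blocks $(\ell,k')$ with $\ell\le L$ and $k'\le k$, and form $\mathbf M$.
4. Locate the $j$-th smallest eigenvalue of $\mathbf M$ to within $\varepsilon/3$, by bisection on $[-L-1,L+1]$ with Sturm counts.

By Lemmas B.1 and B.2, the total error is at most $\varepsilon$. Each Sturm count costs $O(L2^k)$, so the query costs at most
$$C(1+H_1)\,L2^k\big(k+\log(L/\varepsilon)\big).$$
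We have $L\le C(jG+\log(1/\varepsilon))$ and $2^k\le(jG\log(e/\varepsilon))^C\varepsilon^{-2/3}$. Let $H$ be the sum of $G$, $H_1$ and the set-up cost. Then the query costs at most $(jH)^{C_0}\varepsilon^{-2/3-\eta}$, for a suitable $C_0=C_0(\beta,\eta)$. □

## References

[1] J. Baik, P. Deift and K. Johansson, *On the distribution of the length of the longest increasing subsequence of random permutations*, J. Amer. Math. Soc. **12** (1999), 1119–1178.

[2] J. Baslingker and M. Krishnapur, *Log-concavity in one-dimensional Coulomb gases and related ensembles*, arXiv preprint (2024).

[3] A. Beskos, S. Peluchetti and G. Roberts, *ε-strong simulation of the Brownian path*, Bernoulli **18** (2012), 1223–1248.

[4] J. Blanchet, X. Chen and J. Dong, *ε-strong simulation for multidimensional stochastic differential equations via rough path analysis*, Ann. Appl. Probab. **27** (2017), 275–336.

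[5] J. Blanchet, J. Jin and H. Liu, *Exact simulation of multivariate diffusions and bridges*, arXiv:2610.11330 (2026).

[6] J. Blanchet and F. Zhang, *Exact simulation for multivariate Itô diffusions*, Adv. in Appl. Probab. **52** (2020), 1003–1034.

[7] L. V. Bogachev, R. Nuermaimaiti and J. Voss, *Exact sampling of almost surely finite sequences of independent events*, arXiv:2611.36024 (2026).

[8] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat. **12** (1974), 239–252.

[9] F. Bornemann, *On the numerical evaluation of distributions in random matrix theory: a review*, Markov Process. Related Fields **16** (2010), 803–866.

[10] P. Bourgade, L. Erdős and H.-T. Yau, *Edge universality of beta ensembles*, Comm. Math. Phys. **332** (2014), 261–353.

[11] A. Dassios and J. Zhang, *Exact simulation of two-parameter Poisson-Dirichlet random variables*, Electron. J. Probab. **26** (2021), article no. 5, 1–20.

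[12] D. Dereudre, A. Hardy, T. Leblé and M. Maïda, *DLR equations and rigidity for the Sine-beta process*, Comm. Pure Appl. Math. **74** (2021), 172–222.

[13] L. Devroye, *Non-uniform random variate generation*, Springer, New York, 1986.

[14] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. **43** (2002), 5830–5847.

[15] P. L. Duren, *Univalent functions*, Springer, New York, 1983.

[16] A. Edelman, S. Jeong and S. Schaub, *Sampling Pfaffian point processes and the symplectic Arnoldi method*, arXiv:2605.01202 (2026).

[17] A. Edelman and B. D. Sutton, *From random matrices to stochastic operators*, J. Stat. Phys. **127** (2007), 1121–1165.

[18] J. Foster, T. Lyons and H. Oberhauser, *An optimal polynomial approximation of Brownian motion*, SIAM J. Numer. Anal. **58** (2020), 1393–1421.

[19] M. Hairer and C. Labbé, *A simple construction of the continuum parabolic Anderson model on $\mathbf R^2$*, Electron. Commun. Probab. **20** (2015), no. 43.

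[20] K. Johansson, *Shape fluctuations and random matrices*, Comm. Math. Phys. **209** (2000), 437–476.

[21] I. M. Johnstone, *On the distribution of the largest eigenvalue in principal components analysis*, Ann. Statist. **29** (2001), 295–327.

[22] J. A. Ramírez, B. Rider and B. Virág, *Beta ensembles, stochastic Airy spectrum, and a diffusion*, J. Amer. Math. Soc. **24** (2011), 919–944.

[23] C. A. Tracy and H. Widom, *Level-spacing distributions and the Airy kernel*, Comm. Math. Phys. **159** (1994), 151–174.

[24] T. Trogdon and Y. Zhang, *Computing the Tracy–Widom distribution for arbitrary $\beta>0$*, SIGMA **20** (2024), paper 005.
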